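# A Block-by-Block Proof of the Contraction Property of Proximal Alternating Direction Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a monotone two-block variational inequality with a primal-dual solution, the convergence theory of the proximal alternating direction method (ADM) rests on one Fejér-type inequality. We prove this inequality by applying one elementary identity to each subproblem and adding the results. The subproblems need not be assembled into a joint variational inequality, and no cross term has to be treated. Under He's conditions on the proximal coefficients, the same argument yields his contraction theorems for three simplifying versions and several update forms, with his constants. One of those theorems tacitly assumes that a certain matrix is positive semidefinite. We keep this assumption and show that it cannot be omitted.

**Keywords:** alternating direction method, structured variational inequality, proximal term, Fejér monotonicity

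## 1 Introduction

Let $\mathcal X\subset\Re^{n_1}$ and $\mathcal Y\subset\Re^{n_2}$ be nonempty closed convex sets, and let $f:\mathcal X\to\Re^{n_1}$ and $g:\mathcal Y\to\Re^{n_2}$ be monotone. Given $A\in\Re^{m\times n_1}$, $B\in\Re^{m\times n_2}$ and $b\in\Re^m$, we seek $w^*=(x^*,y^*,\lambda^*)$ in $\mathcal W=\mathcal X\times\mathcal Y\times\Re^m$ such that

$$
\begin{cases}
(x'-x^*)^T(f(x^*)-A^T\lambda^*)\ge0, & \forall\,x'\in\mathcal X,\\
(y'-y^*)^T(g(y^*)-B^T\lambda^*)\ge0, & \forall\,y'\in\mathcal Y,\\
Ax^*+By^*=b.
\end{cases}\tag{1.1}
$$

The solution set $\mathcal W^*$ is assumed to be nonempty.

The alternating direction method [3, 4] treats the two blocks of (1.1) in turn. Its proximal form [1, 7] uses a positive definite penalty matrix $H$ and coefficients $r,s\ge0$ to pass from $w=(x,y,\lambda)$ to $\tilde w=(\tilde x,\tilde y,\tilde\lambda)$. The central theorem of He's study [6, Theorem 3.3], which goes back to [7], states that for every $w^*\in\mathcal W^*$

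$$
\|\tilde w-w^*\|_M^2\le\|w-w^*\|_M^2-\big(r\|x-\tilde x\|^2+s\|y-\tilde y\|^2+\|A\tilde x+By-b\|_H^2\big),\tag{1.2}
$$

where $M=\operatorname{diag}(rI,\ sI+B^THB,\ H^{-1})$. The later theorems of [6] extend (1.2) to other update forms and to cheaper subproblems.

The proof in [6] combines the three steps of the method into one perturbed variational inequality. This produces the cross term $(\lambda-\tilde\lambda)^TB(y-\tilde y)$, which is then absorbed into a square.

The shortest route to (1.2) that we know of follows He and Yuan [10]. Versions with two proximal terms, written for convex minimization, are in [5, Section 4] and [12, Proposition 2.1]. This route has four stages:

1. Introduce the auxiliary multiplier $\hat\lambda=\lambda-H(A\tilde x+By-b)$ and rewrite both subproblems in terms of it.
2. Adjoin the multiplier update and use the skew-symmetry of the coupling.
3. Apply a polarization identity to the four points $w$, $\tilde w$, $(\tilde x,\tilde y,\hat\lambda)$ and $w^*$.
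4. Simplify the remaining difference of squares to the bracket in (1.2).

There are also very short analyses of the classical ADM as a proximal point method [2, 14]. They measure the Douglas–Rachford variable $\lambda-HA\tilde x$, and so give a different inequality.

Our proof uses the same two instances of monotonicity as the He–Yuan route, but replaces its four stages by one expansion of squares. Each subproblem, tested at a solution, is already one half of (1.2). The halves are linked by a single term, which cancels when they are added. That term is the squared error of the Douglas–Rachford variable, whose role is classical [2, 13]. What we contribute is this arrangement of the proof; the inequality itself is known.

Section 2 contains the identity, and Section 3 completes the proof of (1.2). Sections 4 and 5 derive the remaining theorems of [6], handling all versions together. Section 6 concludes.

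## 2 Preliminaries

Throughout, $H$ is a symmetric positive definite $m\times m$ matrix. For any symmetric matrix $T$, definite or not, we write $\|u\|_T^2=u^TTu$.

### 2.1 Moving a solution to the origin

Fix $w^*\in\mathcal W^*$ and use $w-w^*$ as the variable. Translate $\mathcal X$ and $\mathcal Y$ accordingly, and replace $f$, $g$, $b$ by

$$f(x^*+\cdot)-A^T\lambda^*,\qquad g(y^*+\cdot)-B^T\lambda^*,\qquad 0.$$

This preserves monotonicity and the values of $f(x)-A^T\lambda$, $g(y)-B^T\lambda$ and $Ax+By-b$. It therefore preserves (1.1) and all the schemes below. Hence, in proving an estimate for a given $w^*$, we may assume that $w^*=0$ and $b=0$. Monotonicity and (1.1) then give

$$
u^Tf(u)\ge u^Tf(0)\ge0\quad(u\in\mathcal X),\qquad v^Tg(v)\ge v^Tg(0)\ge0\quad(v\in\mathcal Y).\tag{2.1}
$$

### 2.2 A single block

**Lemma 2.1.** *Let $T$ be a symmetric matrix, $C$ a matrix, and $u,\tilde u,\mu,z$ vectors, of compatible sizes. For any $\tau\in\Re$, the inequality*

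$$
\tilde u^T\big\{C^T[\mu-H(C\tilde u+z)]+T(u-\tilde u)\big\}\ge\tau\tag{2.2}
$$

*is equivalent to*

$$
\|\tilde u\|_T^2+\|u-\tilde u\|_T^2+\|\mu-HC\tilde u\|_{H^{-1}}^2+\|C\tilde u+z\|_H^2+2\tau\le\|u\|_T^2+\|\mu\|_{H^{-1}}^2+\|z\|_H^2 .
$$

**Proof.** Expanding the squares gives

$$
\begin{aligned}
\|u\|_T^2-\|\tilde u\|_T^2-\|u-\tilde u\|_T^2&=2\tilde u^TT(u-\tilde u),\\
\|\mu\|_{H^{-1}}^2+\|z\|_H^2-\|\mu-HC\tilde u\|_{H^{-1}}^2-\|C\tilde u+z\|_H^2&=2(C\tilde u)^T[\mu-H(C\tilde u+z)].
\end{aligned}
$$

The right-hand sides add up to twice the left-hand side of (2.2). □

## 3 The proximal ADM scheme

We allow arbitrary symmetric proximal matrices $R$ and $S$. The scheme of [6] has $R=rI$ and $S=sI$. As in [6], all subproblems are assumed to have solutions.

**Proximal ADM scheme.** Let $w=(x,y,\lambda)$ be given.

1. Find $\tilde x\in\mathcal X$ such that
$$
(x'-\tilde x)^T\big\{f(\tilde x)-A^T[\lambda-H(A\tilde x+By-b)]+R(\tilde x-x)\big\}\ge0,\quad\forall\,x'\in\mathcal X.\tag{3.1a}
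$$
2. Find $\tilde y\in\mathcal Y$ such that
$$
(y'-\tilde y)^T\big\{g(\tilde y)-B^T[\lambda-H(A\tilde x+B\tilde y-b)]+S(\tilde y-y)\big\}\ge0,\quad\forall\,y'\in\mathcal Y.\tag{3.1b}
$$
3. Put
$$
\tilde\lambda=\lambda-H(A\tilde x+B\tilde y-b).\tag{3.1c}
$$

We write

$$
K=\operatorname{diag}(R,\ S+B^THB,\ H^{-1}),\qquad
\Delta=\|x-\tilde x\|_R^2+\|y-\tilde y\|_S^2+\|A\tilde x+By-b\|_H^2 .
$$

**Theorem 3.1.** *If $w$ and $\tilde w$ are related by* (3.1)*, then*

$$
\|\tilde w-w^*\|_K^2\le\|w-w^*\|_K^2-\Delta,\qquad\forall\,w^*\in\mathcal W^*.\tag{3.2}
$$

*In particular,* (1.2) *holds for all $r,s\ge0$.*

**Proof.** Assume $w^*=0$ and $b=0$. Take $x'=0$ in (3.1a) and $y'=0$ in (3.1b). By (2.1), inequality (2.2) holds with $\tau=0$ for both

$$
(u,\tilde u,C,T,\mu,z)=(x,\tilde x,A,R,\lambda,By)\quad\text{and}\quad(y,\tilde y,B,S,\lambda-HA\tilde x,0).
$$

Lemma 2.1 gives

$$
\begin{aligned}
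\|\tilde x\|_R^2+\|x-\tilde x\|_R^2+\|\lambda-HA\tilde x\|_{H^{-1}}^2+\|A\tilde x+By\|_H^2&\le\|x\|_R^2+\|\lambda\|_{H^{-1}}^2+\|By\|_H^2,\\
\|\tilde y\|_S^2+\|y-\tilde y\|_S^2+\|\tilde\lambda\|_{H^{-1}}^2+\|B\tilde y\|_H^2&\le\|y\|_S^2+\|\lambda-HA\tilde x\|_{H^{-1}}^2 .
\end{aligned}
$$

Their sum is (3.2). □

This finishes the proof of the main theorem. To match the other statements in [6], we record one formula. Since $A\tilde x+By-b=H^{-1}(\lambda-\tilde\lambda)+B(y-\tilde y)$, we have

$$
\Delta=\|w-\tilde w\|_K^2+2(\lambda-\tilde\lambda)^TB(y-\tilde y).\tag{3.3}
$$

The usual argument now gives [6, Corollaries 4.3 and 4.4].

**Corollary 3.2.** *If $S=0$ and $w$ is itself an output of* (3.1)*, then* (3.2) *holds with $\|w-\tilde w\|_K^2$ in place of $\Delta$.*

**Proof.** Inequality (3.1b), for the present step and the preceding one, gives

$$(y-\tilde y)^T(g(\tilde y)-B^T\tilde\lambda)\ge0,\qquad(\tilde y-y)^T(g(y)-B^T\lambda)\ge0.$$

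Add these and use the monotonicity of $g$. It follows that the last term of (3.3) is nonnegative. □

## 4 The simplifying versions of the scheme

Three modifications of the basic scheme ($R=rI$, $S=sI$) are studied in [6]. Version A evaluates the penalty term of each subproblem at the old value of that subproblem's variable. Version B uses $f(x)$ and $g(y)$, assumed to be defined, in place of $f(\tilde x)$ and $g(\tilde y)$. Version C, which comes from [8], makes both changes.

Each version is (3.1) with a vector $\xi$ added inside the braces of (3.1a) and a vector $\zeta$ inside those of (3.1b), as in the following table. The description of version A by proximal matrices is standard; see, e.g., [10].

| Version | $R$ | $S$ | $\xi$ | $\zeta$ |
|---|---|---|---|---|
| Basic | $rI$ | $sI$ | $0$ | $0$ |
| A | $rI-A^THA$ | $sI-B^THB$ | $0$ | $0$ |
| B | $rI$ | $sI$ | $f(x)-f(\tilde x)$ | $g(y)-g(\tilde y)$ |
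| C | $rI$ | $sI$ | $f(x)-f(\tilde x)+A^THA(x-\tilde x)$ | $g(y)-g(\tilde y)+B^THB(y-\tilde y)$ |

Thus $K=M$, except in version A, where $K=M_A:=\operatorname{diag}(rI-A^THA,\ sI,\ H^{-1})$.

We impose the conditions of [6], with a constant $\nu\in[0,1]$. In version A they are

$$
\|A(x-\tilde x)\|_H^2\le\nu r\|x-\tilde x\|^2,\qquad\|B(y-\tilde y)\|_H^2\le\nu s\|y-\tilde y\|^2.\tag{4.1a}
$$

In versions B and C they are that $M$ is positive definite and

$$
\tfrac1r\|\xi\|^2\le\nu r\|x-\tilde x\|^2,\qquad\|\zeta\|^2_{(sI+B^THB)^{-1}}\le\nu s\|y-\tilde y\|^2.\tag{4.1b}
$$

The basic version needs no condition, and there we set $\nu=0$.

Let $\varepsilon=M^{-1}(\xi,\zeta,0)$ in versions B and C, and $\varepsilon=0$ otherwise. Then $K\varepsilon=(\xi,\zeta,0)$ in every version, and adding the two conditions gives

$$
\Delta-\|\varepsilon\|_K^2\ \ge\ \Delta_\nu:=(1-\nu)\big(r\|x-\tilde x\|^2+s\|y-\tilde y\|^2\big)+\|A\tilde x+By-b\|_H^2\ \ge\ 0.\tag{4.2}
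$$

The updates in [6] are built from the quantities

$$
h=w-\tilde w-\varepsilon,\qquad d=Kh,\qquad\varphi=(w-\tilde w)^Td+(\lambda-\tilde\lambda)^TB(y-\tilde y).
$$

Finally, let $p_x$ and $p_y$ be the vectors in braces in (3.1a) and (3.1b), including $\xi$ and $\zeta$, and put $p=(p_x,p_y,0)$. The subproblems say that

$$
(w'-\tilde w)^Tp\ge0,\qquad\forall\,w'\in\mathcal W.\tag{4.3}
$$

**Lemma 4.1.** *In each of the four versions, under the conditions above,*

$$
2\varphi=\|h\|_K^2+\Delta-\|\varepsilon\|_K^2\ge\|h\|_K^2+\Delta_\nu,\tag{4.4}
$$

*and for every $w^*\in\mathcal W^*$,*

$$
(w-w^*)^Td\ge\varphi+(w^*-\tilde w)^Tp.\tag{4.5}
$$

**Proof.** We have $2(w-\tilde w)^TKh=\|w-\tilde w\|_K^2+\|h\|_K^2-\|\varepsilon\|_K^2$. Together with (3.3) and (4.2), this gives (4.4).

For (4.5), assume $w^*=0$ and $b=0$, and make the same two substitutions as in Theorem 3.1. The braces in (2.2) now equal $f(\tilde x)+\xi-p_x$ and $g(\tilde y)+\zeta-p_y$. By (2.1), Lemma 2.1 applies with $\tau=\tilde x^T(\xi-p_x)$ and $\tau=\tilde y^T(\zeta-p_y)$, respectively. Adding the results, we get

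$$
\|\tilde w\|_K^2+\Delta+2\tilde w^T(K\varepsilon-p)\le\|w\|_K^2 .
$$

Since $\tilde w+\varepsilon=w-h$, this reads

$$
\|w-h\|_K^2+\Delta-\|\varepsilon\|_K^2-2\tilde w^Tp\le\|w\|_K^2 .
$$

Expanding the first square and using the equality in (4.4) gives (4.5). □

## 5 The update forms

For a symmetric positive definite $G$, let $P_{\mathcal W,G}$ be the projection onto $\mathcal W$ in the $G$-norm. The point $v=P_{\mathcal W,G}[z]$ satisfies $(v-w')^TG(z-v)\ge0$ for all $w'\in\mathcal W$.

Adding $d$ and $p$ row by row and using (3.1c), we find

$$
d+p=\begin{pmatrix}f(\tilde x)-A^T\tilde\lambda+A^THB(y-\tilde y)\\ g(\tilde y)-B^T\tilde\lambda+B^THB(y-\tilde y)\\ A\tilde x+B\tilde y-b\end{pmatrix}.\tag{5.1}
$$

This is the direction of the projected update in [6], where it is written $F(\tilde w)+\eta(y,\tilde y)$. The next lemma expresses the known principle that the two directions $d$ and $d+p$ admit the same step length [6, 9, 11].

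**Lemma 5.1.** *Let $w^*\in\mathcal W$, and let $w,\tilde w,d,p,\varphi$ be any data satisfying* (4.3) *and* (4.5)*. Let $G$ be symmetric, $Gt=d$ and $\alpha\ge0$. Then $w^+=w-\alpha t$ satisfies*

$$
\|w^+-w^*\|_G^2\le\|w-w^*\|_G^2-2\alpha\varphi+\alpha^2\|t\|_G^2.\tag{5.2}
$$

*If $G$ is positive definite, so does $w^+=P_{\mathcal W,G}[w-\alpha G^{-1}(d+p)]$.*

**Proof.** Translate so that $w^*=0$, and put $u=w-\alpha t$. By (4.5), the right-hand side of (5.2) is at least $\|u\|_G^2-2\alpha\tilde w^Tp$. Since $\tilde w^Tp\le0$ by (4.3), the first assertion follows.

For $v=P_{\mathcal W,G}[u-\alpha G^{-1}p]$, the projection inequality at $w'=0$ and (4.3) at $w'=v$ give

$$
\|u\|_G^2-\|v\|_G^2\ge2v^TG(u-v)\ge2\alpha v^Tp\ge2\alpha\tilde w^Tp .
$$

This proves the second assertion. □

**Theorem 5.2.** *Consider any of the four versions under the conditions of Section 4. Let $w^*\in\mathcal W^*$ and $\omega\in(0,2)$. In* (b) *and* (c)*, suppose that the denominator of $\alpha$ is nonzero, so that the update is defined.*

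(a) *Direct form. If $w^+=\tilde w+\varepsilon$, then*

$$\|w^+-w^*\|_K^2\le\|w-w^*\|_K^2-\Delta_\nu .$$

(b) *Combinative form. If $w^+=w-\alpha h$ with $\alpha=\omega\varphi/\|h\|_K^2$, then*

$$\|w^+-w^*\|_K^2\le\|w-w^*\|_K^2-\frac{\omega(2-\omega)}4\big(\|h\|_K^2+\Delta_\nu\big).$$

(c) *$G$-norm form. Let $G$ be symmetric positive definite. Let $K$ be positive semidefinite, which is automatic except in version A, and put $\kappa=\|K^{1/2}G^{-1}K^{1/2}\|$. If*

$$w^+=w-\alpha G^{-1}d\quad\text{or}\quad w^+=P_{\mathcal W,G}[w-\alpha G^{-1}(d+p)],\qquad\alpha=\frac{\omega\varphi}{\|G^{-1}d\|_G^2},$$

*then*

$$\|w^+-w^*\|_G^2\le\|w-w^*\|_G^2-\frac{\omega(2-\omega)}{4\kappa}\big(\|h\|_K^2+\Delta_\nu\big).$$

**Proof.** For (a), apply (5.2) with $G=K$, $t=h$, $\alpha=1$, and use (4.4).

For (b), take $G=K$, $t=h$ and $\kappa=1$. Here $\|h\|_K^2\ge0$, by (4.1a) in version A and because $K=M$ otherwise. For (c), take $t=G^{-1}Kh$. In both cases

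$$0<\|t\|_G^2\le\kappa\|h\|_K^2\le2\kappa\varphi,$$

where the last step uses (4.4). Hence $\alpha>0$, and the decrease in (5.2) is

$$
2\alpha\varphi-\alpha^2\|t\|_G^2=\omega(2-\omega)\frac{\varphi^2}{\|t\|_G^2}\ge\frac{\omega(2-\omega)}{4\kappa}\,2\varphi .
$$

Applying (4.4) once more finishes the proof. □

Note that $\kappa\le\|G^{-1}\|\,\|K\|$ in (c). Also, $h=w-\tilde w$ in the basic version and version A, while $h=M^{-1}d$ in versions B and C. We have therefore recovered the following results.

| Version | Part (a) | Part (b) | Part (c) |
|---|---|---|---|
| Basic | [6, Theorem 3.3] | [6, Theorem 4.5] | [6, Theorem 4.10] |
| A | [6, Theorem 5.4] | [6, Theorem 5.5] | [6, Theorem 5.8], with $M_A\succeq0$ |
| B | | | [6, Theorem 6.4] |
| C | | | [6, Theorem 7.4] |

Here we correct two misprints in [6]: the right-hand side of its (5.15) should contain $w^k$, and the denominator in its (5.22c) should carry the $G$-norm. For $r=s=0$, the combinative form is due to Ye and Yuan [17]. In versions B and C, the point $\tilde w+\varepsilon$ is a correction of the kind used by Solodov and Svaiter [15] and by Tseng [16].

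**Remark 5.3.** The remaining theorem, [6, Theorem 2.4], is (5.2) for a positive definite $G$, $\alpha\ge0$, $w^*\in\mathcal W^*$, and arbitrary $w$, $d$ and $\tilde w\in\mathcal W$. Its hypothesis is (4.3), with $p$ defined by (5.1), and it uses

$$\varphi=(w-\tilde w)^Td+(y-\tilde y)^TB^TH(A\tilde x+B\tilde y-b).$$

With $w^*=0$ and $b=0$, multiplying (5.1) by $\tilde w^T$ gives

$$w^Td-\varphi+\tilde w^Tp=\tilde x^Tf(\tilde x)+\tilde y^Tg(\tilde y)\ge0.$$

This is (4.5), so Lemma 5.1 proves that theorem as well.

**Remark 5.4.** The statement of [6, Theorem 5.8] lists neither (4.1a) nor the semidefiniteness of $M_A$, but its proof uses both. Condition (4.1a) alone does not suffice. Take

$$\mathcal X=\Re^2,\quad\mathcal Y=\Re,\quad f(x)=cx\ \ (c>0),\quad g=0,\quad A=(1\ \ 0),\quad B=0,\quad b=0,$$

with $H=2$, $r=s=\omega=1$, $\nu=2/3$ and $G=I$. Then $w^*=0$ is a solution and $M_A=\operatorname{diag}(-1,1,1,\tfrac12)$.

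From $w=(2,3,0,0)$, version A gives $\tilde w=(-2,3,0,4)/(1+c)$. Condition (4.1a) holds for large $c$, since $8<26/3$. As $c\to\infty$, we have $d\to(-2,3,0,0)$ and $\varphi\to5$, so

$$\|w\|^2-\|w^+\|^2\to\frac{25}{13}.$$

The decrease asserted in [6, Theorem 5.8] tends to $\frac14\big(5+\frac{13}3\big)=\frac73$, which is larger.

The standard Fejér argument turns these estimates into convergence of the iterates.

**Corollary 5.5.** *Let $f$ and $g$ be continuous, $r,s>0$, $\nu<1$, and $K$ positive definite. Let an infinite sequence $\{w^k\}$ be generated by one of the updates in Theorem 5.2, with fixed parameters and with the hypotheses of that theorem satisfied at every step. Then $\{w^k\}$ converges to a point of $\mathcal W^*$.*

**Proof.** By Theorem 5.2, the distance from $w^k$ to each solution is nonincreasing in a fixed norm, and the values of $\Delta_\nu$ are summable. Thus $\{w^k\}$ is bounded, and $w^k-\tilde w^k\to0$ by (4.2) and (3.1c). By (4.1b), also $\xi^k,\zeta^k\to0$. Passing to the limit in the subproblems and in (3.1c) shows that any cluster point solves (1.1). The distance to such a point is nonincreasing and tends to zero along a subsequence, so it tends to zero. □

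## 6 Conclusions

The contraction inequality of the proximal ADM is the sum of two instances of one single-block inequality. That inequality allows any symmetric proximal matrix and an additive error term. Consequently, under the conditions stated in Sections 4 and 5, one argument covers the basic scheme and its three simplifying versions, and recovers the constants of [6].
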